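# A Dichotomy for Sets with Cardinality Bounds

Claude

*Autonomous unpublished manuscript*

## PTIME and NP-Complete Fragments of Boolean Algebra over a Finite Universe

## Abstract

Satisfiability of constraints on finite sets and their sizes is NP-complete, and only isolated polynomial-time fragments are known. This paper classifies the fragments obtained by fixing the vocabulary. An instance is a conjunction of constraints drawn from a fixed finite set $\Gamma$ of formulas, together with bounds, written in binary, on the sizes of the variables and of the finite universe.

Our main result concerns formulas of Boolean algebra with constant cardinalities, with arbitrary negations and disjunctions. For every such $\Gamma$, satisfiability is in polynomial time or NP-complete. An algebraic condition separates the two cases, and one algorithm solves all the polynomial ones.

Our second result allows linear arithmetic on cardinalities in $\Gamma$. The same condition then separates the languages solvable in time polynomial in the instance and the bound on the universe from those that are NP-complete over a universe of fixed size.

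Both results rest on a structure theorem. Unless $\Gamma$ is NP-complete over a fixed universe, solutions need only one set of each size, apart from one complementary pair.

## 1. Introduction

Program analyses use sets to describe typestates and the contents of data structures, and cardinalities to describe their sizes. Marnette, Kuncak and Rinard [18] studied the resulting logic, quantifier-free Boolean Algebra with Presburger Arithmetic (QFBAPA), and asked which of its fragments are decidable in polynomial time. They found one, the i-trees, and showed that three relaxations of it are NP-hard. The whole logic was later shown to be NP-complete [16]. We know of no classification of its tractable fragments.

**Fragments with a fixed vocabulary.** A fragment can restrict the shape of a conjunction, as i-trees do, or the formulas that may occur in it. We study the second kind of restriction. We fix a finite set $\Gamma$ of formulas. An instance may combine them freely, and may bound the size of each variable and of the universe.

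The dichotomy theorem for finite domains [10, 20] does not settle this problem. A bound of $n$ bits allows a universe of about $2^n$ elements, so a variable ranges over doubly exponentially many values.

We call $\Gamma$ *tame* if it has a cyclic polymorphism over every finite universe (Definition 2). The contributions of this paper are the following.

- **A dichotomy for constant cardinalities.** Let $\Gamma$ consist of Boolean combinations of set equalities, inclusions, and comparisons of cardinalities with constants. Satisfiability is in polynomial time if $\Gamma$ is tame, and NP-complete otherwise (Theorem 4).
- **A dichotomy for symbolic cardinalities.** Let $\Gamma$ consist of arbitrary QFBAPA formulas in set variables. If $\Gamma$ is tame, satisfiability is decidable in time polynomial in the instance and the value of the bound on the universe. Otherwise it is NP-complete for one fixed universe (Theorem 3). With binary bounds, some tame languages of this kind are NP-complete (Proposition 1).
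- **The structure of tame languages.** Over each universe, a tame language retracts onto one set of each size, with at most one extra set (Theorem 1). Its constraints therefore reduce to constraints on the sizes of the variables, with one extra bit for sets that fill half the universe.

The classification concerns satisfiability, and its hardness part uses the bound on the universe. Tameness is decidable for each fixed universe, but we do not show that it is decidable for all universes at once.

Section 2 defines the problem and Section 3 proves the structure theorem. Section 4 gives an algorithm that is polynomial in the size of the universe, and Section 5 extends it to binary bounds. The longer proofs are in the Appendix.

## 2. Constraints on Sets with Cardinality Bounds

$$
\begin{aligned}
B &::= x \mid \mathbf 0 \mid \mathbf 1 \mid B\cup B \mid B\cap B \mid B^c\\
T &::= K \mid |B| \mid T+T \mid K\cdot T \qquad (K\in\mathbb Z)\\
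\varphi &::= B=B \mid B\subseteq B \mid T\le T \mid K \text{ dvd } T \mid \neg\varphi \mid \varphi\wedge\varphi \mid \varphi\vee\varphi
\end{aligned}
$$

**Figure 1.** QFBAPA formulas in set variables

Variables denote subsets of a nonempty finite universe $\mathbf 1=[1..N]$.

DEFINITION 1 (Languages). *A* language *is a finite set $\Gamma$ of formulas from Figure 1. It has* constant cardinalities *if its only arithmetic atoms are $|B|\le K$ and $K\le |B|$.*

*An instance of $\mathrm{SAT}(\Gamma)$ is a conjunction of constraints $\varphi(x_1,\dots,x_k)$ with $\varphi\in\Gamma$, and of bounds $l\le|x|\le u$ and $l\le|\mathbf 1|\le u$. The numbers $l,u$ are written in binary, and $u$ may be $\infty$. The question is whether the instance has a solution in some universe.*

Every $\mathrm{SAT}(\Gamma)$ is in NP [16].

**Preliminaries.** Let $\mathbb B_N$ be the structure whose elements are the subsets of $[1..N]$, with a relation for each $\varphi\in\Gamma$ and a unary relation for each bound. A *polymorphism* of a structure is an operation that preserves its relations. An operation $c$ of arity at least two is *cyclic* if $c(x_1,\dots,x_p)=c(x_2,\dots,x_p,x_1)$, and *idempotent* if $c(x,\dots,x)=x$. The *core* of a finite structure is a smallest retract. Every endomorphism of a core is an automorphism.

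FACT 1 (Bulatov, Jeavons, Krokhin [11]; Barto, Kozik [3]). *If a finite structure has no cyclic polymorphism, its constraint satisfaction problem is NP-complete. Otherwise its core has idempotent cyclic polymorphisms of all sufficiently large prime arities.*

DEFINITION 2 (Tameness). *$\Gamma$ is* tame *if $\mathbb B_N$ has a cyclic polymorphism for every $N\ge1$.*

**Examples.** The language with the formulas
$$x\subseteq y,\qquad x\subsetneq y,\qquad |x\cap y|\ge 3,\qquad |x\cap y^c|\le 2,\qquad x\subseteq y\vee x\subseteq z$$
is tame. A cyclic polymorphism is $(x,y)\mapsto[1..\max(|x|,|y|)]$.

The formula $(x=y\wedge z=w)\vee(x=y^c\wedge z=w^c)$ is tame for a different reason. Give a set $x$ the *level* $\bigl||x|-N/2\bigr|$ and the *sign* of $|x|-N/2$. At level $0$, let the sign record whether $1\in x$. Choose one set for each level and sign, so that opposite signs give complementary sets. The ternary operation that takes the least level and the product of the signs is then a cyclic polymorphism. This language expresses linear equations modulo 2.

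## 3. The Source of NP Hardness and the Size Template

LEMMA 1. *If $\Gamma$ is not tame, then $\mathrm{SAT}(\Gamma)$ is NP-complete, even for one fixed size of the universe.*

***Proof.*** Apply Fact 1 to a structure $\mathbb B_N$ without a cyclic polymorphism, and add the bound $|\mathbf 1|=N$. ∎

Now let $\Gamma$ be tame. Let $\mathbb C_N$ be the core of $\mathbb B_N$, and let $e$ be a retraction onto it. Bounds are relations, so $e$ preserves sizes.

LEMMA 2. *Two distinct sets of the same size in $\mathbb C_N$ are complementary.*

***Proof.*** Suppose that $x\ne y$ in $\mathbb C_N$ have the same size and are not complementary. Let $J$ be the graph with edges $\{\pi x,\pi y\}$, where $\pi$ ranges over the permutations of $[1..N]$. Some permutation exchanges $x$ and $y$.

We first show that $J$ has an odd cycle. Suppose not, and consider the group of permutations that preserve each side of the bipartite component of $x$. It contains every permutation that fixes $x$ or fixes $y$. In particular it contains all transpositions inside $x$, $x^c$, $y$ and $y^c$. At least three Venn regions of $x,y$ are nonempty, so these transpositions connect $[1..N]$ and generate all permutations. But the group contains no permutation that exchanges $x$ and $y$, a contradiction.

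Let $O$ be the orbit of $(x,y)$ under the automorphisms of $\mathbb C_N$. Each map $e\circ\pi$ restricts to such an automorphism. Hence $O$ is symmetric and contains the $e$-image of every edge of $J$. It therefore has a closed walk $z_1,\dots,z_p$ of every large odd length $p$.

Orbits in a core are preserved by polymorphisms. Take $p$ prime, and apply a cyclic polymorphism to $(z_1,z_2),\dots,(z_p,z_1)$. This gives a pair $(z,z)\in O$, which is impossible because $x\ne y$. ∎

We can describe the core without knowing which sets it contains. Call $N$ *plain* if the following holds for every $\varphi\in\Gamma$: the size vector of any solution of $\varphi$ in $[1..N]$ is also the size vector of a solution in which all sets of size $N/2$ are equal.

DEFINITION 3 (Size template). *The domain of $\mathbb S_N$ is $[0..N]$, except that $N/2$ has two copies, with signs $+$ and $-$, if $N$ is not plain. A single copy has the sign $+$. Bounds are interpreted numerically.*

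*A tuple belongs to the relation $\varphi$ if it is the size vector of a solution of $\varphi$ in which positions with the same copy of $N/2$ hold equal sets, and positions with different copies hold complementary sets.*

Introducing an integer variable for each Venn region shows that plainness and the relations of $\mathbb S_N$ are defined by fixed Presburger formulas in $N$ and the entries. We take these formulas to be quantifier-free.

THEOREM 1 (Structure). *If $\Gamma$ is tame, then for every $N$ there is a size-preserving isomorphism $\mathsf{rep}:\mathbb S_N\to\mathbb C_N$. In particular, an instance has a solution in $\mathbb B_N$ if and only if it has one in $\mathbb S_N$.*

***Proof.*** By Lemma 2, $\mathbb C_N$ has exactly one set of each size other than $N/2$. For odd $N$, applying $e$ proves the claim. For even $N$, the core has a set $Z$ of size $N/2$, and possibly also $Z^c$.

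Take a solution of $\varphi$ whose sets of size $N/2$ are among $X,X^c$. Permute the universe so that $X$ becomes $Z$, and apply $e$. The result is a solution in $\mathbb C_N$ with the same sizes. In it, $X$ has become $Z$, and $X^c$ has become $Z^c$ if $Z^c\in\mathbb C_N$.

If $Z^c\notin\mathbb C_N$, then $e$ shows that $N$ is plain. If $Z^c\in\mathbb C_N$ and $N$ were plain, the preceding paragraph would show that sending $Z^c$ to $Z$ is a noninjective endomorphism of the core. So the two domains correspond. The same paragraph shows that the correspondence sends each relation of $\mathbb S_N$ into that of $\mathbb C_N$. The converse holds by definition. ∎

For example, taking $N=3$ shows that no tame language contains $x\cap y=\mathbf 0$ or $x\subseteq y\cup z$. I-trees support both formulas because they restrict the shape of the instance.

## 4. Deciding Satisfiability in a Small Universe

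The template $\mathbb S_N$ grows with the input, so we need an algorithm that is polynomial in the size of the domain.

An *explicit instance* lists a domain $D_x$ for each variable $x$. For each constraint $C$ it lists a relation $R_C$ on the domains of some distinct variables. Restricting the domains also restricts the relations.

DEFINITION 4 (Stability). *A value $a\in D_x$ is* supported *if both of the following hold.*

- *(T1) There are nonempty sets $D'_y\subseteq D_y$ with $D'_x=\{a\}$ such that each restricted relation projects onto $D'_y$ for each of its variables $y$.*
- *(T2) There are weights $\mu_y:D_y\to\mathbb F_2$ and $\mu_C:R_C\to\mathbb F_2$, each of total $1$, such that $\mu_x$ is the indicator of $a$, and $\mu_y$ is the marginal of $\mu_C$ for each variable $y$ of $C$.*

*An instance is* stable *if its domains are nonempty and all their values are supported.*

```
proc Test(I)
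  while some value of some variable is not supported
    delete it from the domain of that variable
  return true iff no domain is empty
```

**Figure 2.** A polynomial-time test for explicit instances

Arc consistency checks (T1), and Gaussian elimination checks (T2). Enlarging the domains preserves support, so **Test** computes the largest stable restriction, if there is one. A solution is a stable restriction, so **Test** accepts every satisfiable instance. The test is a variant of Zhuk's $\mathrm{Singl}(\mathrm{AC}+\mathbb Z_2)$ [22].

We prove the converse for algebras with a *flag*, by which we mean a linear order whose initial segments are all subuniverses. Subalgebras and quotients inherit flags.

### 4.1 Absorption

We write $B\le D$ for a subuniverse. We say that $B$ *absorbs* $D$, written $B\trianglelefteq D$, if $\emptyset\ne B\le D$ and some ternary term maps into $B$ every triple over $D$ with at least two entries in $B$. An algebra is *absorption-free* if no proper subuniverse absorbs it.

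FACT 2 (Barto, Brady, Bulatov, Kozik, Zhuk [2, Sections 4 and 5]). *Every finite idempotent algebra with a cyclic operation has a cyclic term $c$ of odd prime arity $p$ such that the reduct $\mathbf A=(A;c)$ is a minimal Taylor algebra. The following then hold among the quotients of subalgebras of finite powers of $\mathbf A$.*

1. *One ternary term $t$ witnesses all absorptions.*
2. *The relation $\trianglelefteq$ is transitive.*
3. *If $D,D'$ are absorption-free, and $R\le D\times D'$ is subdirect and connected as a bipartite graph, then $R=D\times D'$.*

Items 1 and 3 are stated in [2] for a single algebra. The forms above follow by passing to products.

Fix such an algebra $\mathbf A$ with a flag. We use the following standard consequences of Fact 2.

- **(P1)** Absorption passes to images. It also passes to preimages, intersections, relational compositions and restrictions to subalgebras, whenever these are nonempty. Quotients and products of absorption-free algebras are absorption-free.
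- **(P2)** Absorbing subuniverses that meet pairwise have a common point. To see this, use induction and apply $t$ to three points, each of which lies in all the sets except possibly a different one.
- **(P3)** Let $\rho'\trianglelefteq\rho\le D^2$, with $(b,b')\in\rho$ and $(b,b),(b',b')\in\rho'$. Then $b,\ t(b',b,b),\ t(b',b',b),\ b'$ is a path in $\rho'$.
- **(P4)** Call two quotients $Y,Y'$ of $R$ *independent* if $R\to Y\times Y'$ is onto. Two absorption-free quotients are independent or have a common simple quotient. Indeed, the connected components of the image of $R$ form a common quotient.
- **(P5)** On a two-element absorption-free algebra, $c$ is the sum modulo 2. This follows from Post's classification, since there is no semilattice or majority term. We identify such algebras with $\mathbb F_2$.

### 4.2 Relations over an Algebra with a Flag

A *translation* of $B$ is a map $x\mapsto c(x,b_2,\dots,b_p)$ with all $b_i\in B$.

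LEMMA 3 (Tops). *Let $B\le\mathbf A$ be absorption-free, with $|B|>1$.*

1. *$B$ has exactly one simple quotient $\tau:B\to S$, which we call its* top.
2. *If $\tau(b)=\tau(b')$, then some composition of translations identifies $b$ and $b'$.*

Call $R\le\mathbf A^n$ *free* if it is absorption-free and all its coordinate projections $B_i$ have more than one element. Let $\tau_i:R\to S_i$ be the top of coordinate $i$, and let $\tau=(\tau_1,\dots,\tau_n)$. A top is *binary* if $|S_i|=2$.

A *strand* is a maximal set of coordinates whose tops have the same kernel. A *circuit* is a minimal nonempty set $I$ of coordinates with binary tops such that $\sum_{i\in I}\tau_i$ is constant on $R$. Each circuit gives a linear equation on the tops.

LEMMA 4 (Quotients). *Let $R$ be free.*

1. *A quotient of $R$ that is independent of every $B_i$ factors through $\tau$.*
2. *Up to isomorphism, every simple quotient of $R$ is a top or a sum of binary tops.*
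3. *The projection to a strand has exactly one simple quotient. Projections to different strands are independent.*
4. *A vector $\beta\in\prod S_i$ lies in $\tau(R)$ if its restriction to each strand is attained and it satisfies the equations of all circuits.*
5. *If $I$ is a circuit and $i\in I$, then $R$ projects onto $\prod_{j\in I\setminus\{i\}}B_j$.*

LEMMA 5 (Rectangularity). *Let $R$ be free, let $G_1,\dots,G_m$ be its projections to the strands, and let $\beta\in\tau(R)$. Let $E_s\subseteq G_s$ consist of the tuples whose tops agree with $\beta$. If each $U_s\trianglelefteq E_s$ is absorption-free, then $U_1\times\dots\times U_m\subseteq R$.*

Appendix A.1 proves these three lemmas.

### 4.3 Constructing Solutions of Stable Instances

Consider an explicit instance whose domains and relations are subuniverses of $\mathbf A$ and of its powers. A *reduction* is a choice of $B_x\trianglelefteq D_x$ and $R'_C\trianglelefteq R_C$ such that $R'_C$ projects onto $B_x$ for each variable $x$ of $C$.

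LEMMA 6. *Every reduction of a stable instance contains a reduction whose domains and relations are all absorption-free.*

LEMMA 7 (Model Construction). *Every reduction of a stable instance contains a solution.*

Appendix A.2 proves both lemmas. The proof of Lemma 7 uses (T2) to choose tops that satisfy all circuits. It then solves the strands separately by induction, and joins their solutions by Lemma 5.

THEOREM 2 (Test Correctness). *Suppose that the domains and relations of an explicit instance are preserved by an idempotent cyclic operation on a finite set, and that this operation has a flag. Then **Test** accepts if and only if the instance is satisfiable.*

***Proof.*** Pass to the reduct of Fact 2, which has the same flag. If $(D'_x)$ is a stable restriction, then so is $(c(D'_x,\dots,D'_x))$. For (T1), apply $c$ to $p$ witnessing families. For (T2), push the product of $p$ witnessing weights forward along $c$.

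The largest stable restriction therefore consists of subuniverses. By (T1) it is a reduction of itself, so Lemma 7 gives a solution. ∎

Theorem 2 applies to $\mathbb S_N$ when $\Gamma$ is tame. Fact 1 and Theorem 1 provide an idempotent cyclic polymorphism. For the flag, order the elements by their distance from $N/2$. Each initial segment is then a singleton or is defined by a bound.

THEOREM 3 (Symbolic Cardinalities). *Let $\Gamma$ be any language. If $\Gamma$ is tame, then instances with a bound $|\mathbf 1|\le u$ are decidable in time polynomial in their length and $u$. Otherwise $\mathrm{SAT}(\Gamma)$ is NP-complete for some fixed size of the universe.*

***Proof.*** In the tame case, run **Test** over $\mathbb S_N$ for every permitted $N\le u$. The other case is Lemma 1. ∎

The dependence on $u$ cannot be removed unless P = NP.

PROPOSITION 1. *The language $\{\,|x|\le|y|+|z|,\ \ 2|x|\le|y|,\ \ |x|+1\le|y|\,\}$ is tame, and its satisfiability problem is NP-complete.*

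***Proof.*** The operation $(x,y)\mapsto[1..\max(|x|,|y|)]$ is a polymorphism.

Lagarias [17] proved that simultaneous Diophantine approximation is NP-complete. After clearing denominators, that problem is a system of inequalities $av+d\le bw+d'$ in natural numbers $v,w$, with binary constants $a,b,d,d'\in\mathbb N$. For $2^k>\max(a,d)$, rewrite such an inequality as
$$2^kv+d\le(2^k-a)v+bw+d'.$$
Represent numbers by sizes. By Horner's rule, polynomially many constraints of the last two kinds say that a fresh set has size at least the left side. Polynomially many constraints of the first kind, with a set of size $d'$, say that its size is at most the right side. ∎

## 5. Deciding Satisfiability with Binary Bounds

In this section $\Gamma$ is tame and has constant cardinalities. Constant cardinalities alone can express addition, through disjoint union. The next lemma shows that tameness excludes such arithmetic: a size can be shifted freely unless it is tied to a fraction of $N$, or to one other size.

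LEMMA 8 (Shifting). *There are positive integers $M,Q$ and $\Delta\ge2M$, depending only on $\Gamma$, with the following property. Let $a$ be a tuple in a $k$-ary relation $\varphi\in\Gamma$ of $\mathbb S_N$. Let $v\in\{-1,0,1\}^k$ satisfy*
$$\operatorname{dist}\bigl(a_i-\varepsilon a_j,\ \tfrac NQ\mathbb Z\bigr)\le\Delta\quad\Longrightarrow\quad v_i=\varepsilon v_j$$
*for all $i,j$, possibly equal, and all $\varepsilon\in\{-1,1\}$. Then $a+Mv$ is in the same relation.*

The hypothesis forces $v_i=0$ when $a_i$ is a copy of $N/2$, and such entries keep their signs. Appendix A.3 proves the lemma.

LEMMA 9 (Few Sizes). *If an instance with $n$ variables has a solution in $\mathbb S_N$, then it has one in which every size has the form*
$$\frac{jN+d}{2Q}\pm l,\qquad j,d\in\mathbb Z,\quad |j|\le4Q,\quad |d|\le 2Qn\Delta, \tag{1}$$
*where $l$ is $0$ or a finite bound occurring in the instance.*

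***Proof.*** Put $\|a\|=\operatorname{dist}(a,\frac NQ\mathbb Z)$, and choose a solution that minimizes $\sum_x\|a_x\|$. The *anchors* are $0$, $N/2Q$, and the numbers $\|l\|$ for the bounds $l\le N$. Sort the anchors together with the numbers $\|a_x\|$. Cut the list into clusters at the gaps larger than $\Delta$.

Suppose that some cluster has no anchor. For the variables in it, let $v_x=\pm1$ be the direction in which $\|a_x\|$ decreases. For all other variables let $v_x=0$.

If $a_x-\varepsilon a_y$ is within $\Delta$ of $\frac NQ\mathbb Z$, then $\|a_x\|$ and $\|a_y\|$ lie in the same cluster. If this is the chosen cluster, then $\|\cdot\|$ is linear within distance $\Delta$ of both sizes. Since $\|\cdot\|$ is even and periodic, $v_x=\varepsilon v_y$. So Lemma 8 applies to every constraint.

The shift by $Mv$ crosses no bound, because the cluster is more than $\Delta$ away from all anchors. It decreases the sum, a contradiction.

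Hence each $\|a_x\|$ is within $n\Delta$ of an anchor. So $a_x$ is within $n\Delta$ of a point $jN/2Q\pm l$ of the interval $[0,N]$, with $l\le N$. This gives (1). ∎

THEOREM 4 (Dichotomy). *Let $\Gamma$ have constant cardinalities. If $\Gamma$ is tame, then $\mathrm{SAT}(\Gamma)$ is decidable in polynomial time. Otherwise it is NP-complete.*

***Proof.*** By Lemma 1, only the tame case remains.

First fix $N$. Restrict the instance over $\mathbb S_N$ to the polynomially many elements of the form (1), and run **Test**. If the instance is satisfiable, the test accepts by Lemma 9. If the test accepts, it has also found a stable restriction of the full instance over $\mathbb S_N$. Theorem 2, applied to the full instance, then gives a solution.

It remains to choose $N$. The list of expressions (1) does not depend on $N$. The restricted instance is determined by polynomially many facts: whether $N$ is permitted and plain, which expressions denote elements, and which tuples of them satisfy equality, a bound, or a relation of $\mathbb S_N$.

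Each fact is a Boolean combination of linear inequalities in $N$ and congruences modulo a constant $M^*$. Between consecutive roots of the inequalities, and beyond the last root, the answer depends only on $N\bmod M^*$. It therefore suffices to try the permitted $N$ within distance $M^*+1$ of a root or of $1$. ∎

## 6. Related Work

***Sets with cardinalities.*** I-trees and their refinement [18, 19] have polynomial-time satisfiability and entailment. They restrict the shape of instances and are incomparable with tame languages. Bulatov and Marx [12] classify constraints on how often each value of a fixed finite domain is used, which is a different use of cardinalities.

***Set constraint languages.*** Bodirsky and Hils [5] give a maximal tractable class of Boolean algebra formulas without cardinalities. The closest classification is by Bodirsky and Bodor [4]. They prove a dichotomy for permutation-invariant relations on the $k$-element subsets of an infinite set, for one fixed $k$. In our problem, sets of all sizes interact and the bounds belong to the input. Bodirsky, Martin and Mottet [7] classify the constraints definable in $(\mathbb Z;<)$.

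***Algorithms for growing domains.*** Any relation on a fixed finite set of numbers can be imposed on sizes. Our class therefore includes the conservative problems classified by Bulatov [9]. Zhuk [22] shows that $\mathrm{Singl}(\mathrm{AC}+\mathbb Z_2)$ solves all tractable conservative templates. Theorem 2 assumes only one chain of subuniverses, where conservativity requires all subsets. Zhuk's method may also extend to this case; our proof does not use it. For arbitrary tractable templates, an algorithm polynomial in the domain size is listed as open in [23].

***Borrowed techniques.*** The plan of Section 4, with minimal absorbing subuniverses, strands and rectangularity, follows Barto's proof of the conservative dichotomy [1]. Lemma 6 uses a standard argument on trees [8, 21]. The last step of Lemma 2 is the cyclic-term proof of the Hell–Nešetřil theorem [3]. Running a test on a small sample of a large template goes back to [6].

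## 7. Conclusions

Once the variables and the universe may carry cardinality bounds, every finite vocabulary of Boolean algebra with constant cardinalities is polynomial or NP-complete. The hard vocabularies are already hard over a fixed universe. The tame ones reduce to constraints on polynomially many sizes, where propagation and linear algebra modulo 2 are complete. It remains open whether tameness is decidable, how entailment is classified, and which tame languages with symbolic cardinalities stay polynomial under binary bounds.

## A. Proofs

### A.1 Relations over an Algebra with a Flag

**Proof of Lemma 3.**

(1) Two distinct simple quotients $S,S'$ are independent by (P4). So $S\times S'$ is a quotient of $B$ and has a flag. Removing its last element leaves a proper, subdirect, connected subuniverse. This contradicts Fact 2(3).

(2) The elements of $S$ reachable from a given one by translations form a set $X$ with $c(X,S,\dots,S)\subseteq X$. By cyclicity, $X$ is a subuniverse and absorbs $S$ through $c(x,y,z,\dots,z)$. So $X=S$.

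Call two elements with the same top a *rigid pair* if no composition of translations identifies them. Translations send rigid pairs to rigid pairs. So if there is a rigid pair, there is one in every class of $\tau$. Take the shortest initial segment of the flag that contains a rigid pair from every class, and remove its last element.

The remaining segment $B'$ meets every class. It contains a rigid pair, since there are at least two classes. Translations with constants in $B'$ carry this pair into every class without leaving $B'$. This contradicts the choice of the segment. ∎

**Proof of Lemma 4.**

(1) Let $q:R\to Y$ be the quotient. We replace the coordinates by their tops one at a time. Suppose that $q(r)$ is determined by $\tau_1(r),\dots,\tau_{j-1}(r),r_j,\dots,r_n$. Let $r,r'$ agree on these data, except that $r_j$ and $r'_j$ only have the same top.

Take a composition of $L$ translations that identifies $r_j$ and $r'_j$. Let $w$ be the term given by the complete tree of depth $L$ with $c$ at every inner node. Fix an argument position $i$ of $w$. By cyclicity and idempotence, there are constants $b_l\in B_j$ for the positions $l\ne i$ with which $w$ takes the same value on $r_j$ and on $r'_j$.

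By independence, choose $s^l\in R$ with $j$th coordinate $b_l$, such that $q(s^l)=q(r')$ for $l<i$ and $q(s^l)=q(r)$ for $l>i$. Evaluate $w$ on these tuples, once with $r$ and once with $r'$ in position $i$. The two results agree on the determining data, so they have the same image under $q$.

Thus, in $w(q(r),\dots,q(r))$, changing the arguments to $q(r')$ one by one never changes the value. Idempotence gives $q(r)=q(r')$.

(2) Let $T$ be a simple quotient that is not a top. By (P4) it is independent of every $B_i$, so it factors through $\tau$. Let $J$ be a minimal set of coordinates whose tops determine $T$. Then $|J|\ge2$.

For $j\in J$, neither $T$ nor $\tau_j$ factors through $\tau_{J\setminus\{j\}}$. By (P4), each is independent of it. Hence $\tau_J(R)=\prod_{j\in J}S_j$. Moreover, fixing all tops in $J$ but the $j$th gives a surjective homomorphism $S_j\to T$. It is a bijection, because $S_j$ is simple.

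Now fix all tops in $J$ but two, $i$ and $j$. Let $\tau_i$ range over $S_i$ without the last element of its flag. The resulting pairs in $S_j\times T$ form a subuniverse, which is the complement of a perfect matching. If $|T|\ge3$, this contradicts Fact 2(3). So $|T|=2$, and changing any one top in $J$ changes the value in $T$. That value is therefore $\sum_{j\in J}\tau_j$, up to a constant.

(3) A sum of binary tops from one strand is constant or has the kernel of that strand. Apply (2) and (P4).

(4) Add the coordinates one at a time. If $\tau_i$ is independent of the earlier tops, it can take the value $\beta_i$. Otherwise, by (P4) and (2), it shares a strand with an earlier top or satisfies a linear equation with earlier tops. Every such equation is a sum of circuit equations. In both cases its value is forced to be $\beta_i$.

(5) Add the coordinates of $I\setminus\{i\}$ one at a time. By (P4) and (2), a failure of independence would give an equation on a proper subset of $I$. ∎

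**Proof of Lemma 5.** We use induction on $m$, the case $m=1$ being trivial. By induction, the product of any $m-1$ of the sets $U_s$ lies in the corresponding projection of $R$. If some $G_s$ is independent of the projection to the other strands, we are done.

Otherwise $m\ge3$. By (P4) and Lemma 4, the top of every strand is binary and is determined by the tops of the other strands. So $\tau(R)$ is an affine space over $\mathbb F_2$.

View $R$ as a bipartite graph between $G_1$ and its projection $H$ to the other strands. Write $R_\gamma$ for the set of tuples with tops $\gamma$.

*The set $E_1$ lies in one component of $R$.* The components form a common quotient $Y$ of $G_1$ and $H$. By Lemma 4(3), $Y$ is independent of each coordinate of $H$. By Lemma 4(1), $Y$ is a quotient of $\tau(H)$, hence an affine space. As a quotient of $G_1$, it has at most one simple quotient, so $|Y|\le2$. The top of $G_1$ is constant on components, so $Y$ is this top.

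*Every $g\in E_1$ occurs in $R_\gamma$ whenever $\gamma\in\tau(R)$ agrees with $\beta$ on the first strand.* Write $\tau(R)=\mathbb F_2\times V$, where the first factor is the top of $G_1$. Then $G_1$ and $V$ have no common simple quotient, so they are independent.

*The graph $R_\beta$ is connected.* It suffices to connect any $g,g'\in E_1$ with $(g,h),(g',h)\in R$. These two tuples have the same tops $\gamma$. Put
$$g_i=c(\underbrace{g',\dots,g'}_{i},g,\dots,g),\qquad 0\le i\le p.$$
To join $g_{i-1}$ to $g_i$, apply $c$ to $p$ tuples of $R$. In position $i$ use $(g,h)$ or $(g',h)$. In one other position use a tuple of $R_\beta$ with the required first entry. In the remaining positions use the required first entry paired with $h$. The two results have the same entry in $H$, and their tops are $\beta+(p-1)\gamma=\beta$. So $g=g_0$ and $g'=g_p$ are connected in $R_\beta$.

The preimages of the sets $U_s$ absorb $R_\beta$. Any $m-1$ of them meet, by the induction hypothesis and because the remaining top is forced. By (P2), their intersection $R'$ is nonempty, and it absorbs $R_\beta$.

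Put $U'=U_2\times\dots\times U_m$. By (P1), the two projections of $R'$ absorb $U_1$ and $U'$, so they equal $U_1$ and $U'$. Applying (P3) to powers of $R_\beta\circ R_\beta^{-1}$ and $R'\circ R'^{-1}$ shows that $R'$ is connected. Fact 2(3) gives $R'=U_1\times U'$. ∎

### A.2 Model Construction

**Proof of Lemma 6.** Take a minimal reduction inside the given one. Suppose that $U\trianglelefteq B_z$ is proper.

A *tree* is a finite instance, made of copies of our variables and constraints, whose incidence graph is a tree. Its solutions form an algebra. By (T1), this algebra projects onto $D_x$ or $R_C$ at every node.

Consider two kinds of conditions on a solution: that a given node lies in the reduction, and that a given copy of $z$ lies in $U$. Each defines an absorbing subuniverse. Any two can be satisfied together. If both concern $U$, use (T1) for a value in $U$. Otherwise, extend one value along the tree inside the reduction. By (P2), all the conditions can be satisfied together.

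For each variable or constraint, keep the values that occur at the root of such a solution in every tree rooted at a copy of it. Trees can be glued at their roots, so one tree already determines this set. The set is therefore nonempty and absorbing. Gluing also shows that the kept relations project onto the kept domains. We obtain a reduction whose domain at $z$ lies in $U$, contrary to minimality.

So all $B_x$ are absorption-free. Any subuniverse that absorbs $R'_C$ then still projects onto the sets $B_x$. By minimality it equals $R'_C$. ∎

**Proof of Lemma 7.** We use induction on $\sum_x|D_x|$. By Lemma 6, assume that the reduction is absorption-free. Variables with $|B_x|=1$ take their only value, and we omit these coordinates. If no variable remains, we are done. Otherwise each remaining $R'_C$ is free. Let $\tau_x$ be the top of $B_x$.

**Step 1: the circuit equations have a common solution.** On $\mathbb F_2$, the term $t$ is a projection or the sum of its arguments. Let $f(a,b)$ be $t$ with $a$ in a position that is essential on $\mathbb F_2$, and $b$ in the other two positions. Then $f(D_x,B_x)\subseteq B_x$ and $f(R_C,R'_C)\subseteq R'_C$.

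For a variable $x$ with a binary top, let $Z_x$ be the set of $a\in D_x$ for which $b\mapsto\tau_x(f(a,b))$ is constant on $B_x$. Call this constant $\chi_x(a)$. The choice of $f$ gives $B_x\subseteq Z_x$.

Let $\sum_{x\in I}\tau_x=\kappa$ be a circuit equation of $R'_C$, and let $a\in R_C$. Then
$$\sum_{x\in I}\tau_x(f(a_x,b_x))=\kappa\qquad\text{for all }b\in R'_C.$$
If one summand is constant in $b$, then all are, by Lemma 4(5). So either no $x\in I$ has $a_x\in Z_x$, or all do and $\sum_{x\in I}\chi_x(a_x)=\kappa$.

In each connected component of the system of circuit equations, choose a variable $z$. Take the weights given by (T2) for a value in $B_z$. The total weight of $Z_x$ is the same for all variables of a circuit, so it is $1$ throughout the component. Define
$$\beta_x=\sum_{a\in Z_x}\mu_x(a)\chi_x(a).$$
For a circuit $I$ of $R'_C$, sum $\sum_{x\in I}\chi_x(a_x)=\kappa$ with the weights $\mu_C$ over the tuples whose entries in $I$ lie in the sets $Z_x$. This gives $\sum_{x\in I}\beta_x=\kappa$.

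**Step 2: cutting into strands.** Replace each constraint $R_C$ by its projections to the strands $s$ of $R'_C$. This *cut instance* is stable. The projections $G_{C,s}$ of the relations $R'_C$ form a reduction of it. Let $W$ be one of its connected components.

Consider the graph on the pairs $(x,a)$ with $x\in W$ and $a\in D_x$. Two pairs are adjacent if they occur together in a tuple of a cut constraint. We claim that if $b,b'\in B_x$ and $(x,b)$ is connected to $(x,b')$, then $\tau_x(b)=\tau_x(b')$.

A connecting path follows a closed walk $w$ in $W$. Let $\rho$ be the relation on $D_x$ obtained by following $w$ and then its reverse. Let $\rho'\trianglelefteq\rho$ be the corresponding relation in the reduction. By (T1), every closed walk relates each value to itself, so $(b,b')\in\rho$. The relation $\rho'$ is reflexive on $B_x$. It preserves tops, because each step of $w$ induces a bijection of tops that the reverse walk undoes. The claim follows from (P3).

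**Step 3: solving a component.** Choose $z\in W$ and a value $\beta_z$ of its top. If the top is binary, use the value from Step 1. Let $D^*_x$ be the set of $a\in D_x$ such that $(x,a)$ is connected to some $(z,b)$ with $b\in B_z$ and $\tau_z(b)=\beta_z$.

By the claim, $D^*_x\cap B_x$ is exactly one class of $\tau_x$. Call its value $\beta_x$. This agrees with Step 1, because two coordinates with binary tops in one strand form a circuit. In particular $D^*_x\ne D_x$.

The set $D_x^*$ is a subuniverse. Indeed, fix a walk $w_0$ from $z$ to $x$. A connection along another walk $w$ also exists along $ww_0^{-1}w_0$. Closed walks are reflexive, so one concatenation of closed walks, followed by $w_0$, realizes all connections. The set $D_x^*$ is the image of a class of $\tau_z$ along this one walk.

Every tuple of a cut constraint lies wholly inside or wholly outside the sets $D_x^*$. Since $W$ is connected, the witnesses for (T1) and (T2) restrict to these sets. For (T2), the restricted totals are all equal, and they equal $1$ at the tested variable. So the restriction of $W$ to $D^*$ is stable.

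Let $E_{C,s}\subseteq G_{C,s}$ consist of the tuples with tops $\beta$. These relations form a reduction of the restricted instance. Lemma 6 refines it to absorption-free relations $U_{C,s}\trianglelefteq E_{C,s}$. By induction, $W$ has a solution in these relations.

**Step 4: gluing.** Combine the solutions of all components. For each constraint $C$, the chosen tops lie in $\tau(R'_C)$, by Step 1 and Lemma 4(4). By Lemma 5, the combined assignment satisfies $R'_C$. ∎

### A.3 Shifting

The proof of Lemma 8 alternates two operations on a solution: moving a few elements between Venn regions, and replacing the sets by their representatives. We use two results of Ramsey theory.

FACT 3 (Gallai, see [15]). *For every finite $F\subseteq\mathbb Z^n$ and every number of colors, there is a finite $W\subseteq\mathbb Z^n$ such that each coloring of $W$ has a monochromatic subset $b+eF$, where $e\ge1$ is an integer.*

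FACT 4 (Erdős, Graham [13]). *For every $\ell$, each function on a sufficiently long arithmetic progression is constant or injective on some subprogression of length $\ell$.*

**Proof of Lemma 8.** Let $M=(k_0!)!$, where $k_0$ is the largest arity in $\Gamma$. Fix $\varphi\in\Gamma$ of arity $k$. Fix also a *pattern*, which specifies the positions that hold $N/2$ and their signs. Let $\psi$ be $\varphi$ together with the equalities and complementations that the pattern prescribes. Choose $K\ge1$ such that $\psi$ does not distinguish between sizes $\ge K$ of any Venn region.

For $v\in\{-1,0,1\}^k$, let $\mathrm{Bad}_v$ be the set of pairs $(N,a)$ such that:

- $a$ has the pattern and is in the relation $\varphi$ of $\mathbb S_N$, and
- no solution of $\psi$ in $[1..N]$ has the sizes $a+Mv$.

This set is Presburger-definable, so it is a finite union of linear sets [14].

CLAIM. *For each of these linear sets $L$, there are $i,j,\varepsilon$ with $v_i\ne\varepsilon v_j$, and rationals $\alpha,\delta$, such that $a_i-\varepsilon a_j=\alpha N+\delta$ on $L$.*

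The claim implies the lemma. Over all formulas, patterns, vectors $v$ and sets $L$, let $Q$ be a common denominator of the numbers $\alpha$, and let $\Delta\ge2M$ bound the numbers $|\delta|$. The hypothesis of the lemma then excludes $(N,a)\in\mathrm{Bad}_v$. Taken with $i=j$ and $\varepsilon=-1$, it also shows that $a+Mv$ has the same pattern as $a$.

Suppose that the claim fails for $L$.

**Step 1: a long progression.** Consider the space of rational vectors $h$ such that $(0,h)$ lies in the span of the periods of $L$. If $h_i-\varepsilon h_j$ vanishes on this space, then $a_i-\varepsilon a_j$ is an affine function of $N$ on $L$. So we can avoid finitely many proper subspaces and choose $h$ with
$$h_i=\varepsilon h_j\ \Longrightarrow\ v_i=\varepsilon v_j. \tag{2}$$
Scale $h$ so that $(0,h)$ is an integer combination of the periods. Then $L$ contains progressions $(N,a+sh)$, $|s|\le S$, for every $S$. Let $I=\{i:h_i\ne0\}$. By (2), $v$ vanishes outside $I$. Since $\mathrm{Bad}_0$ is empty, $I\ne\emptyset$.

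Pass to a nonprincipal ultrapower and take $S$, and hence $N$, infinite. From now on, *finite* means of standard size. The first-order properties of $L$ and $\mathsf{rep}$ still hold. Put
$$X_i(s)=\mathsf{rep}(a_i+sh_i).$$
For $i\notin I$ this set does not depend on $s$, and we call it *fixed*. For $\mathbf s\in\mathbb Z^I$, let $X(\mathbf s)$ be the tuple consisting of the sets $X_i(s_i)$ for $i\in I$ and the fixed sets.

**Step 2: resizing.** Index the Venn regions of a tuple $x$ by $r\in\{0,1\}^k$. Call a region *big* if it has at least $K$ elements. At least one region is infinite.

Let $V(x)$ be the space of $\lambda\in\mathbb Q^k$ for which $\lambda\cdot r$ has the same value $\lambda_0$ on all infinite regions. Let $T(x)$ be the cone of those $\lambda\in V(x)$ with $\lambda\cdot r\le\lambda_0$ on all big regions. We will use the following principle.

> (R) If $x$ satisfies $\psi$ and $d\in\mathbb Z^k$ is orthogonal to $T(x)$, then some solution of $\psi$ has the sizes $(|x_i|+Md_i)_i$.

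To prove (R), note that $T(x)$ is the polar of the cone generated by the vectors $r-r'$, with $r$ big and $r'$ infinite. So $d$ lies in this cone. By Carathéodory's theorem and Cramer's rule, $Md$ is a nonnegative integer combination of the generators. For each use of $r-r'$, move one element from region $r'$ to region $r$. This preserves $\psi$.

Only finitely many spaces $V(x)$ and cones $T(x)$ are possible. Let $\Lambda\subseteq\mathbb Z^k$ be a finite set that contains generators of all of them. Let $H$ bound $\|\lambda\|_1$ on $\Lambda$.

**Step 3: grids.** For each possible space $V$ that is orthogonal to $h$, define
$$E_V=\Bigl\{\mathbf s\in\mathbb Z^I:\ \sum_{i\in I}\lambda_ih_is_i=0\ \text{ for all }\lambda\in V\Bigr\}.$$
This lattice contains the all-ones vector $\vec 1$, and it does not change when $h$ is scaled. Partition $I$ into *blocks*, putting $i$ and $j$ together if $s_i=s_j$ throughout $E_V$. Write $s_J$ for the common entry on a block $J$.

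There is a positive multiple $m$ of $M$ such that, for all blocks $J\ne J'$, some $w^{JJ'}\in ME_V$ equals $m$ on $J$ and $0$ on $J'$. Let $F_V$ consist of the vectors
$$jm\vec1+\sum_{J'\in\mathcal J}w^{JJ'},$$
where $J$ is a block, $\mathcal J$ is a set of other blocks, and $0\le j\le k2^k$. This set has the following property.

> (D) Let $b\in E_V$ and $e\ge1$, and let each function $G_J:\mathbb Z\to\mathbb Z$ take at most $2^k$ values. If $\sum_JG_J(s_J)$ is constant on $b+eF_V$, then $G_J(b_J)=G_J(b_J+em)$ for every block $J$.

To prove (D), take finite differences along $ew^{JJ'}$ for all $J'\ne J$, and along $em\vec1$. They remove the other summands and the constant. So $j\mapsto G_J(b_J+emj)$ is a polynomial of degree less than $k$ on $[0..k2^k]$. It takes at most $2^k$ values, so it is constant.

Apply Fact 3 to $F_V$ in the lattice $ME_V$, with one color for each possible choice of big and infinite regions. Let $\ell$ bound the entries of the resulting sets $W$, for all $V$.

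**Step 4: choosing the origin and the step.** Move $a$ within the middle half of the progression so that the following hold.

- **(G1)** $\lambda\cdot a-(\lambda\cdot r)N$ is infinite whenever $\lambda\in\Lambda$, $\lambda\cdot h\ne0$ and $r\in\{0,1\}^k$.
- **(G2)** For $i\in I$, the number $a_i$ differs infinitely from the size of every union of Venn regions of the fixed sets.

This is possible because each of the finitely many requirements excludes at most one class of positions modulo finite distance. Both properties survive finite moves along $h$.

Let $\sigma$ bound the finite values among the numbers $|\lambda\cdot a-(\lambda\cdot r)N|$, for $\lambda\in\Lambda$ and $r\in\{0,1\}^k$. By (G1), finite moves do not change these values. Put
$$C=\sigma+K2^k(1+H).$$
Multiply $h$ by an integer $d_0>CH\max_V|F_V|$.

For $\lambda\in\Lambda$ and $J\subseteq I$, consider the function on the universe
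$$g_{\lambda,J}(s)=\sum_{i\in J}\lambda_i\,\mathbb 1_{X_i(s)}.$$
Identify two such functions if they differ on a finite set. Apply Fact 4 once for each pair $\lambda,J$, and move $a$ and scale $h$ accordingly. We obtain:

- **(G3)** Up to finite sets, each map $s\mapsto g_{\lambda,J}(s)$ is constant or injective on $[-\ell..\ell]$.

The entries of $h$ are still multiples of $d_0$.

**Step 5: a uniform grid of solutions.** Let $V_0=V(X(\vec0))$. For $\lambda\in V_0\cap\Lambda$, the number $\lambda\cdot a-\lambda_0N$ is finite. So $V_0$ is orthogonal to $h$, by (G1). Write $E$ and $F$ for $E_{V_0}$ and $F_{V_0}$.

For $\mathbf s\in ME$, principle (R) turns $X(\vec0)$ into a solution of $\psi$ with the sizes of $X(\mathbf s)$. These sizes have the fixed pattern. By Theorem 1, $X(\mathbf s)$ itself satisfies $\psi$.

By the choice of $\ell$, there is a grid $b+eF\subseteq ME\cap[-\ell..\ell]^I$ on which $X(\mathbf s)$ always has the same big and infinite regions. Let $T$ be the common cone, and let $\lambda\in T\cap\Lambda$. We show that
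$$\lambda\in V_0\qquad\text{and}\qquad\sum_{i\in J}\lambda_ih_i=0\ \text{ for every block }J. \tag{3}$$

Let $r_{\mathbf s}(u)$ be the region of an element $u$ in $X(\mathbf s)$. Call $u$ *exceptional* if $\lambda\cdot r_{\mathbf s}(u)\ne\lambda_0$ for some grid point $\mathbf s$. There are finitely many exceptional elements. By (D), the functions $g_{\lambda,J}(b_J)$ and $g_{\lambda,J}(b_J+em)$ agree at all other elements.

By (G3), each $g_{\lambda,J}$ is therefore constant on $[-\ell..\ell]$, up to finite sets. Hence $\lambda\cdot r_{\vec0}(u)=\lambda_0$ for all but finitely many $u$. This proves $\lambda\in V_0$.

Since the grid lies in $E$, every grid point $\mathbf s$ now satisfies
$$\sum_u\bigl(\lambda_0-\lambda\cdot r_{\mathbf s}(u)\bigr)=\lambda_0N-\lambda\cdot a\le\sigma.$$
The summands are integers. Because $\lambda\in T$, at most $K2^k$ of them are negative, and these are at least $-H$. So at most $C$ summands are nonzero, and at most $C|F|$ elements are exceptional.

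Summing $g_{\lambda,J}(b_J+em)-g_{\lambda,J}(b_J)$ over the universe gives
$$\Bigl|\,em\sum_{i\in J}\lambda_ih_i\Bigr|\le CH|F|<d_0.$$
The left side is a multiple of $d_0$, so it is zero. This proves (3).

**Step 6: the contradiction.** Let $i\ne j$ lie in one block. The form $s_i-s_j$ vanishes on $E$. So some $\lambda\in V_0$ has $\lambda_i=1/h_i$, $\lambda_j=-1/h_j$, and no other nonzero entry in $I$.

Suppose that $|h_i|\ne|h_j|$. Then $0,\lambda_i,\lambda_j,\lambda_i+\lambda_j$ are distinct. Outside a finite set, membership in the fixed sets therefore determines membership in $X_i(0)$. This contradicts (G2). Hence $h_i=\pm h_j$.

By (2), $v$ is proportional to $h$ on each block. It vanishes outside $I$, so (3) makes it orthogonal to $T$. The integer vector $(h_ib_i/M)_{i\in I}$, extended by zeros, is also orthogonal to $T$, because $T\subseteq V_0$ and $b\in ME$.

Apply (R) to $X(b)$, with $d$ equal to $v$ minus this vector. We obtain a solution of $\psi$ with the sizes $a+Mv$. This contradicts $(N,a)\in L\subseteq\mathrm{Bad}_v$, and proves the claim and the lemma. ∎
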